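\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
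\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Over-Relaxed Splitting Finds Maximal Solutions of Polyhedral Problems from Almost Every Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a sparse analysis problem has several solutions, those in the relative interior of the solution set are called maximal, and any one of them determines the whole set.
They are usually computed by interior point methods.
We prove that standard first-order methods also compute them, provided that the problem is polyhedral and the method is over-relaxed.
For every solvable convex polyhedral problem, such as noiseless analysis $\ell^1$ minimization or a linear program, the Douglas--Rachford and Chambolle--Pock iterations with the usual step sizes and a constant relaxation $\rho\in(1,2)$ converge, from almost every starting point, to a point in the relative interior of the primal-dual solution set.
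Neither uniqueness nor non-degeneracy is assumed.
Moreover, from every starting point, the iteration becomes affine after a number of steps that is bounded independently of how close the limit is to being degenerate.
For ADMM on the noiseless analysis problem and for Chambolle--Pock on a linear program in standard form, the bound is polynomial in the dimension, in $1/(\rho-1)$ and $1/(2-\rho)$, and in two condition numbers that do not involve the limit.
Convergence to the relative interior fails in general for $\rho\le1$.
It also fails with a quadratic data fidelity term, where it can be recovered by a second run once one solution is known.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a sensing operator $\Phi\colon\R^n\to\R^q$, a dictionary $D\colon\R^p\to\R^n$ and an observation $y\in\R^q$, sparse analysis regularization estimates a signal by solving, for some $\lambda>0$,
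\begin{equation}\label{eq:noisy}
  \min_{x\in\R^n}\ \frac12\norm{y-\Phi x}^2+\lambda\norm{D^*x}_1 ,
\end{equation}
or, when $y\in\Ima\Phi$ is free of noise,
\begin{equation}\label{eq:noiseless}
  \min_{x\in\R^n}\ \norm{D^*x}_1\quad\text{subject to}\quad\Phi x=y .
\end{equation}
In both cases the solution set $X$ is a polyhedron, which Dupuis and Vaiter~\cite{DV} describe as follows.
The map $x\mapsto\sign(D^*x)$ takes a constant value $\bar s$ on the relative interior $\ri X$, and takes this value nowhere else on $X$.
For any $\bar x\in\ri X$,
\begin{equation}\label{eq:DV}
  X=\{x:\ \Phi x=\Phi\bar x,\ \sign(D^*x)_i\in\{0,\bar s_i\}\text{ for all }i\}.
\end{equation}
The points of $\ri X$ are called \emph{maximal solutions}.
One of them is enough to describe $X$, to compute its dimension and to decide uniqueness.
To obtain one, Dupuis and Vaiter rely on the interior point method of~\cite{BJV}, and they leave open the behavior of first-order proximal methods.
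We address the resulting question:
\begin{quote}
  \emph{Does a standard first-order method converge to a maximal solution?}
\end{quote}
The question makes sense for every problem of the form
\begin{equation}\label{eq:poly}
  \min_{x\in\R^n}\ f(x)+g(Lx),
\end{equation}
with $L$ linear and $f,g$ convex polyhedral.
This class contains~\eqref{eq:noiseless} and linear programming.
For a linear program, one asks whether the primal-dual limit is strictly complementary.

A negative answer would be natural, since a method that approaches $X$ from outside has no apparent reason to go past its boundary.
Consider however the simplest example, $X=[0,+\infty)$, with the relaxed projection
\begin{equation}\label{eq:toy}
  z^{k+1}=z^k+\rho\,\big(\max(z^k,0)-z^k\big),\qquad z^0<0 .
\end{equation}
The limit is the extreme point $0$ if $0<\rho\le1$, and it is the interior point $(\rho-1)|z^0|$ if $\rho>1$.
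We show that for splitting methods this effect of over-relaxation persists on every polyhedral problem, however small $\rho-1$ is.

\subsection{Previous works}

\paragraph{Maximal and strictly complementary solutions}
Goldman and Tucker~\cite{GT} proved that a solvable linear program has a strictly complementary solution.
G\"uler and Ye~\cite{GY} proved that the limit points of a large class of interior point methods are such solutions, and Barbara, Jourani and Vaiter~\cite{BJV} developed this approach for~\eqref{eq:noisy}.
For first-order methods the limit is well understood in affine situations, where it is a projection of the starting point; see for instance~\cite{BBNPW,MNPV}.

\paragraph{Identification under non-degeneracy}
The local theory of splitting methods shows that the active pattern of the iterates stabilizes, after which the convergence rate is given by a principal angle.
Boley~\cite{Boley} obtains the final linear regime for a unique, strictly complementary solution.
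For basis pursuit, Demanet and Zhang~\cite{DZ} distinguish limits that are interior to a cell of the iteration from limits on its boundary, and find the exact rate in the first case.
Liang, Fadili and Peyr\'e~\cite{LFP1,LFP2} treat partly smooth functions under a non-degeneracy condition at the limit.
Without uniqueness, such a condition is an assumption on the output of the algorithm.

\paragraph{Identification without non-degeneracy}
Fadili, Malick and Peyr\'e~\cite{FMP} show that the pattern of the iterates eventually lies between two patterns determined by the limit.
Lu and Yang~\cite{LY} bound the time that the Chambolle--Pock method takes to identify the non-degenerate variables of a linear program.
Their bound depends on the smallest non-zero margin of the limit.
D\'iaz, Izquierdo Lehmann, Lu and Yang~\cite{DILY} study identification for a wider class of degenerate primal-dual problems and algorithms.
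These works allow for a degenerate limit, whereas we ask whether one occurs.

\paragraph{Foldings and finite termination}
The term \emph{folding}, and the idea of viewing splitting methods for linear programs as averages of a piecewise isometry with the identity, are due to Lawrence and Spingarn~\cite{LS}, who study the asymptotic behavior of such averaged iterations.
Finite termination under interiority conditions is proved in~\cite{Spingarn,BDNP}.
For the relaxation method for linear inequalities, the link between overshooting and finite termination goes back to Motzkin and Schoenberg~\cite{MS} and Goffin~\cite{Goffin}.
We know of no earlier proof of generic convergence to the relative interior, nor of a polynomial identification bound that is uniform over all possible limits.

\subsection{Contributions}

Our positive results assume a constant relaxation $\rho\in(1,2)$ and exact arithmetic.

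\paragraph{Orbits of an over-relaxed folding}
Section~\ref{sec:folding} treats an arbitrary folding with fixed points and ends with Theorem~\ref{thm:main}, which has two main parts.
\begin{itemize}
  \item Every orbit enters one and the same polyhedron, on which the iteration is affine, and then stays in the relative interior of the face that carries its limit. The time needed is polynomial in parameters that do not involve the limit.
  \item Outside a closed null set of starting points, the limit is in the relative interior of the fixed point set.
\end{itemize}
The main step is Proposition~\ref{prop:loss}.
It leads to the fact that an orbit which keeps leaving the polyhedron pushes its own limit away from one of the walls.

\paragraph{The solution selected by splitting methods}
Section~\ref{sec:splitting} draws the consequences for optimization.
\begin{itemize}
  \item For every solvable problem~\eqref{eq:poly} and almost every starting point, the primal and dual limits are in the relative interiors of the solution sets (Theorem~\ref{thm:splitting}).
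  \item For~\eqref{eq:noiseless} with arbitrary $\Phi$ and $D$, and for almost every starting point, ADMM displays the maximal sign $\bar s$ after a number of steps polynomial in $p$, two condition numbers, $1/(\rho-1)$ and $1/(2-\rho)$ (Theorem~\ref{thm:analysis}). Any exact solution of~\eqref{eq:noisy} can thus be turned into a maximal one (Corollary~\ref{cor:noisy}).
  \item In the same sense, the Chambolle--Pock method finds the optimal partition of a linear program in standard form (Theorem~\ref{thm:lp}).
\end{itemize}
Section~\ref{sec:discussion} shows that convergence to the relative interior can fail on an open set of starting points if $\rho\le1$, or if the method is applied directly to~\eqref{eq:noisy}.

\subsection{Notations}

\paragraph{Convex analysis}
We write $[m]=\{1,\dots,m\}$, and $B(z,r)$ is a closed Euclidean ball.
A polyhedron is a finite intersection of closed half-spaces.
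A polyhedral function is a proper convex function whose epigraph is a polyhedron, and $g^*$ is the conjugate of $g$.
We set $\prox_{\tau g}=(\Id+\tau\partial g)^{-1}$ and $R_{\tau g}=2\prox_{\tau g}-\Id$.
Relative interiors commute with linear images, and $\ri(C\cap F)=\inte C\cap F$ when an affine space $F$ meets the interior of a convex set $C$~\cite[\S6]{Rock}.

\paragraph{Fixed points}
If $N$ is nonexpansive (that is, $1$-Lipschitz) on a Euclidean space, its fixed point set $\Fix N$ is closed and convex.
If this set is nonempty and $\alpha\in(0,1)$, every orbit of $(1-\alpha)\Id+\alpha N$ converges to a fixed point, and its distance to each fixed point is nonincreasing~\cite[Chapters~4 and~5]{BC}.

\paragraph{Error bounds}
We use Hoffman's lemma~\cite{Hoffman} in the following form.
If an affine map $e$ vanishes somewhere on a polyhedron $P$, there is a constant $H$ such that $\dist(z,P\cap e^{-1}(0))\le H\norm{e(z)}$ for all $z\in P$.

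\subsection{Examples of splitting methods}

The following iterations are the ones studied in this paper. Their unrelaxed versions correspond to $\rho=1$.
\begin{itemize}
  \item The Douglas--Rachford method~\cite{LM,EB} for~\eqref{eq:poly} with $L=\Id$, with any step $\tau>0$:
  \begin{equation}\label{eq:DR}
    x^k=\prox_{\tau g}(z^k),\qquad u^k=\frac{z^k-x^k}{\tau},\qquad
    z^{k+1}=z^k+\rho\big(\prox_{\tau f}(2x^k-z^k)-x^k\big).
  \end{equation}
  \item ADMM for~\eqref{eq:noiseless}. It is~\eqref{eq:DR} applied in $\R^p$ to $g=\norm{\cdot}_1$ and to the indicator $f$ of the affine space $\{D^*x:\Phi x=y\}$:
  \begin{equation}\label{eq:ADMM}
    v^k=\prox_{\tau\norm{\cdot}_1}(z^k),\qquad
    x^k\in\operatorname*{argmin}_{\Phi x=y}\norm{D^*x-2v^k+z^k},\qquad
    z^{k+1}=z^k+\rho(D^*x^k-v^k).
  \end{equation}
  Here $x^k$ is the minimizer of least norm, an affine function of $2v^k-z^k$.
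  \item The Chambolle--Pock method~\cite{CP,HY,Condat} for~\eqref{eq:poly}, with steps $\sigma,\tau>0$ such that $\sigma\tau\norm L^2<1$:
  \begin{equation}\label{eq:CP}
  \begin{gathered}
    \hat x^k=\prox_{\tau f}(x^k-\tau L^*u^k),\qquad
    \hat u^k=\prox_{\sigma g^*}\big(u^k+\sigma L(2\hat x^k-x^k)\big),\\
    (x^{k+1},u^{k+1})=(1-\rho)(x^k,u^k)+\rho(\hat x^k,\hat u^k).
  \end{gathered}
  \end{equation}
\end{itemize}

\section{The orbits of an over-relaxed folding}
\label{sec:folding}

We work in a Euclidean space $E$ of dimension $d\ge1$.
Section~\ref{sec:prelim} isolates a polyhedron $C$ that contains the fixed points and on which the iteration is affine.
Section~\ref{sec:filter} studies this affine iteration.
Section~\ref{sec:decay} shows that the deviation of an orbit from it decays geometrically, and Section~\ref{sec:depth} compares this deviation with the distances from the limit to the walls of $C$.
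A pigeonhole argument concludes in Section~\ref{sec:consequence}.

\subsection{Preliminary results on foldings}
\label{sec:prelim}

\begin{definition}
A map $N\colon E\to E$ is a \emph{folding} if $E$ is a finite union of polyhedra, called pieces, on each of which $N$ preserves distances.
\end{definition}

On each piece, a folding agrees with an affine isometry of $E$.
Cutting a segment along the pieces shows that it is nonexpansive.
A composition of foldings is a folding.
For the whole section, we fix a folding $N$ with $S=\Fix N\neq\emptyset$ and a number $\rho\in(1,2)$, and we set
\[
  \alpha=\rho/2\in(1/2,1),\qquad\omega=\rho-1=2\alpha-1,\qquad T=(1-\alpha)\Id+\alpha N .
\]

The first lemma is a version of the Goldman--Tucker theorem.

\begin{lemma}\label{lem:GT}
The map $N$ is affine in a neighborhood of each point of $\ri S$.
\end{lemma}

\begin{proof}
Take the point as the origin.
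Near it, $N$ agrees with the positively homogeneous map $N_0z=\lim_{t\downarrow0}N(tz)/t$.
This map is nonexpansive and preserves norms, so
\begin{equation}\label{eq:inner}
  \dotp{N_0z}{N_0z'}\ge\dotp z{z'}\qquad\text{for all }z,z'\in E.
\end{equation}
Since $0\in\ri S$, the set $F=\Fix N_0$ is a linear subspace.
Applying~\eqref{eq:inner} to $\pm z'$ with $z'\in F$ gives $N_0z-z\in F^\perp$ for all $z$.

Fix $z$ and let $v=N_0z+N_0(-z)$.
Then $v\in F^\perp$, and $\dotp v{N_0z'}\ge0$ for all $z'$ by~\eqref{eq:inner}.
For $t\in(0,1)$, the contraction $tN_0+v$ has a fixed point $z_t$.
It satisfies $z_t\in F^\perp$ and $\norm{z_t}^2\ge t^2\norm{z_t}^2+\norm v^2$.
If $v\ne0$, then $\norm{z_t}\to\infty$ as $t\to1$, and a cluster point of $z_t/\norm{z_t}$ is a unit vector of $F^\perp$ fixed by $N_0$, which is absurd.
Hence $N_0$ is odd.
So~\eqref{eq:inner} is an equality, and $N_0$ is linear.
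\end{proof}

\begin{proposition}\label{prop:cell}
There is an affine isometry $M$ such that $C=\{z:Nz=Mz\}$ is a polyhedron with nonempty interior, and
\[
  S=C\cap\Fix M,\qquad\ri S=\inte C\cap\Fix M,\qquad\aff S=\Fix M .
\]
\end{proposition}

\begin{proof}
Let $M$ be the affine isometry that agrees with $N$ near some $z^\circ\in\ri S$.
The set $C=\Fix(M^{-1}N)$ is convex and is a finite union of polyhedra, so it is a polyhedron.
It contains $z^\circ$ in its interior.
If $z\in S$, the points of $[z^\circ,z]$ close to $z^\circ$ are fixed by $M$, so $Mz=z=Nz$.
This proves $S=C\cap\Fix M$.
The other two formulas follow because $\Fix M$ meets $\inte C$.
\end{proof}

We call $C$ the \emph{central cell} and write
\[
  C=\{z:\ h_i(z)\ge0\text{ for all }i\in[m]\},
\]
where the $h_i$ are affine functions with unit gradients.
The \emph{defect} at $z$ is $e(z)=Nz-Mz$.
We denote by $A$ the linear part of $(1-\alpha)\Id+\alpha M$, which is a normal operator with $\norm A\le1$, and by $\Pi$ the orthogonal projection on $\Ker(A-\Id)$.

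\begin{definition}\label{def:param}
Fix a reference point $z^\circ\in\ri S$ and radii $0<r\le R$ such that $B(z^\circ,r)\subset C$. Let $\kappa=R/r$, and let $\gamma\in(0,1]$ and $H\ge1$ be such that:
\begin{enumerate}[(a)]
  \item every eigenvalue of $A$ other than $1$ has modulus at most $1-\gamma$;
  \item for every $z\in B(z^\circ,R)$ with $H\norm{e(z)}<R$, there is $z'\in C$ with
  \[
    \norm{Nz-Nz'}=\norm{z-z'}\le H\norm{e(z)} .
  \]
\end{enumerate}
A quantity is \emph{polynomially bounded} if it depends only on $d$, $m$, $\kappa$, $H$, $1/\gamma$, $1/\omega$ and is at most a universal polynomial in them.
\end{definition}

Such a $\gamma$ exists because $0<\alpha<1$.
Such an $H$ exists too.
On a piece that meets $C$, Hoffman's lemma provides $z'$ in the same piece.
On any other piece, $\norm{e}$ is bounded away from zero within $B(z^\circ,R)$.
Since $z^\circ\in C$, condition (b) implies
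\begin{equation}\label{eq:eb}
  \dist(z,C)\le H\norm{e(z)}\qquad\text{for all }z\in B(z^\circ,R).
\end{equation}

For each $z\in E$, we will use the function
\begin{equation}\label{eq:Lambda}
  \Lambda_z(z')=\norm{z-z'}^2-\norm{Nz-Mz'}^2=2\dotp{e(z)}{Mz'-Mz}-\norm{e(z)}^2 .
\end{equation}
It is affine in $z'$, with a gradient of norm $2\norm{e(z)}$.
It is nonnegative on $C$ because $N$ is nonexpansive.
Therefore
\begin{equation}\label{eq:margin}
  B(z',\varepsilon)\subset C\quad\Longrightarrow\quad\Lambda_z(z')\ge2\varepsilon\norm{e(z)} .
\end{equation}

\subsection{Positive filters for the affine iteration}
\label{sec:filter}

Over-relaxation keeps the spectrum of $A$ away from the interval $[0,1)$.
As a result, the limit of an orbit of $A$ is a convex combination of finitely many of its points.
Part (i) below quantifies the classical fact that a real polynomial with no nonnegative root has a non-zero multiple with nonnegative coefficients.
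We set $\ell=\lceil10d/\gamma\rceil$.

\begin{lemma}\label{lem:filter}
All eigenvalues of $A$ have modulus at least $\omega$. Moreover:
\begin{enumerate}[(i)]
  \item there is a polynomial $\psi(t)=\sum_{j=0}^\ell\psi_jt^j$ with nonnegative coefficients such that $\psi(1)=1$, $\psi_0\ge4^{-d}\omega^\ell$ and $\psi(A)=\Pi$;
  \item there is a polynomially bounded integer $K_1>\ell$ such that $\conv\{A^i:0\le i<K_1\}$ contains $\Pi$, and contains $2A^j-\Pi$ for every $j\ge K_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to conjugation, an eigenvalue $\zeta\neq1$ has the form
\[
  \zeta=1-\alpha+\alpha\e^{\ii\phi}=\e^{\ii\phi/2}\big(\cos(\phi/2)+\ii\,\omega\sin(\phi/2)\big),\qquad\phi\in(0,\pi].
\]
Thus $|\zeta|\ge\omega$ and $\arg\zeta\in[\phi/2,\pi]$, where $\phi\ge|1-\zeta|\ge\gamma$.

(i) The integer $h=\lceil\pi/(2\arg\zeta)\rceil$ satisfies $h\le5/\gamma$ and $\cos(h\arg\zeta)\le0$.
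So the polynomial
\[
  t^{2h}-2|\zeta|^h\cos(h\arg\zeta)\,t^h+|\zeta|^{2h}
\]
has nonnegative coefficients.
It vanishes at $\zeta$ and $\bar\zeta$, its constant term is at least $\omega^{2h}$, and its value at $1$ lies in $[1,4]$.
Let $\psi$ be the product of these at most $d$ polynomials, normalized by $\psi(1)=1$.
Since $A$ is normal, $\psi(A)=\Pi$.

(ii) Choose $j_0$ with $\psi_{j_0}\ge1/(\ell+1)$.
Let $\chi(t)=(t-1)\prod_\zeta(t-\zeta)$, the product being over the distinct eigenvalues other than $1$.
For $j\ge\ell$, define the real polynomial
\[
  \varrho(t)=\frac1{2\pi\ii}\oint_{|t'|=1-\gamma/2}\frac{(t')^{j-j_0}}{\chi(t')}\,\frac{\chi(t')-\chi(t)}{t'-t}\,dt' .
\]
It has degree at most $d$, and Cauchy's formula gives $\varrho(1)=0$ and $\varrho(\zeta)=\zeta^{j-j_0}$.
On the contour $|\chi|\ge(\gamma/2)^{d+1}$, and the absolute values of the coefficients of $\chi$ sum to at most $2^{d+1}$.
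So each coefficient of $\varrho$ is at most $(4/\gamma)^{d+1}(1-\gamma/2)^{j-\ell}$ in absolute value.
There is a polynomially bounded $K_1>\ell+d$ such that this is at most $1/(2(\ell+1)(d+1))$ for $j\ge K_1$.
For such $j$, the polynomial
\[
  \Psi(t)=\frac{1+t+\dots+t^d}{d+1}\,\psi(t)+2t^{j_0}\varrho(t)
\]
has nonnegative coefficients and degree less than $K_1$.
It satisfies $\Psi(1)=1$ and $\Psi(A)=2A^j-\Pi$.
The claim on $\Pi$ follows from (i).
\end{proof}

\subsection{Geometric decay of the defect}
\label{sec:decay}

We now fix $z^0\in B(z^\circ,R)$ and let $z^k=T^kz^0$.
The orbit and its limit $z^\infty\in S$ lie in $B(z^\circ,R)$.
\emph{In all the remaining proofs of Section~\ref{sec:folding}, the origin is placed at $z^\infty$.}
Then $M$ is linear and $\norm{z^\circ}\le R$.
We write
\[
  e^k=e(z^k),\qquad w_k=\norm{e^k},\qquad W_k=\sum_{n\ge k}w_n,\qquad\delta_i=h_i(z^\infty)\ge0 .
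\]
Our goal is to prove that $W_k$ vanishes in polynomially bounded time.
The recursion reads $z^{k+1}=Az^k+\alpha e^k$, and $\Pi z^k\to0$. Hence
\begin{equation}\label{eq:duhamel}
  \norm{z^{k+j}-A^jz^k}\le w_k+\dots+w_{k+j-1},\qquad\norm{\Pi z^k}\le W_k .
\end{equation}

\begin{lemma}\label{lem:decay}
We have $W_0\le\kappa R$, and there are polynomially bounded integers $K_2\ge K_1$ and $K_3$ such that:
\begin{enumerate}[(i)]
  \item $W_{k+K_2}\le W_k/2$ for all $k$;
  \item $h_i(z^{k+j})\ge\delta_i/2-2HW_k$ for all $i\in[m]$, all $k$ and all $j\ge K_1$;
  \item $\norm{z^k-z^\infty}\le r/2$ and $HW_k<R$ for all $k\ge K_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B(z',\varepsilon)\subset C$, then convexity of the squared norm, \eqref{eq:margin} and $2\alpha\ge1$ give
\begin{equation}\label{eq:fejer}
  \norm{Tz-Tz'}^2\le\norm{z-z'}^2-\varepsilon\norm{e(z)} .
\end{equation}
Summing along the orbit with $z'=z^\circ$ yields $W_0\le R^2/r=\kappa R$.

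Fix $k$ and let $\varepsilon_k=H(W_k-W_{k+K_1})$.
By~\eqref{eq:eb} and~\eqref{eq:duhamel}, $h_i(A^jz^k)\ge-\varepsilon_k$ for $j<K_1$.
By Lemma~\ref{lem:filter}(ii), it follows that $h_i(\Pi z^k)\ge-\varepsilon_k$ and
\begin{equation}\label{eq:half}
  h_i(A^jz^k)\ge\tfrac12h_i(\Pi z^k)-\tfrac12\varepsilon_k\qquad\text{for }j\ge K_1 .
\end{equation}
In particular, $h_i(A^jz^k)\ge-\varepsilon_k$ for all $j\ge0$.

(i) We claim that $W_k\le4\kappa^2\varepsilon$ for every $\varepsilon>\varepsilon_k$.
If $\varepsilon>r/2$, this follows from $W_k\le\kappa^2r$.
Otherwise let $t=2\varepsilon/r\le1$ and $\tilde z^j=(1-t)A^jz^k+tz^\circ$.
Then $h_i(\tilde z^j)\ge-\varepsilon+tr=\varepsilon$ for all $i$ and $j$.
So $B(\tilde z^j,\varepsilon)\subset C$ and $T\tilde z^j=\tilde z^{j+1}$.
Summing~\eqref{eq:fejer} over the pairs $(z^{k+j},\tilde z^j)$ gives
\[
  \varepsilon W_k\le\norm{z^k-\tilde z^0}^2\le t^2R^2=4\kappa^2\varepsilon^2 ,
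\]
which proves the claim.
Letting $\varepsilon\downarrow\varepsilon_k$, we get $W_{k+K_1}\le(1-1/(4\kappa^2H))W_k$.
We can take $K_2=\lceil4\kappa^2H\rceil K_1$.

(ii) By~\eqref{eq:duhamel} and~\eqref{eq:half}, $h_i(z^{k+j})\ge\frac12(\delta_i-W_k)-\frac12HW_k-W_k$, and $H\ge1$.

(iii) By~\eqref{eq:duhamel}, $\norm{z^{k+j}}\le2R(1-\gamma)^j+2W_k$.
We conclude with (i) and $W_0\le\kappa R$.
\end{proof}

\subsection{The defect and the depth of the limit}
\label{sec:depth}

Define the \emph{loss} at step $n$ by
\[
  \Lambda_n=\Lambda_{z^n}(z^\infty)=\norm{z^n-z^\infty}^2-\norm{Nz^n-z^\infty}^2\ge0 .
\]
A reflection across a wall through $z^\infty$ creates a defect but no loss.
The next proposition shows that this cannot account for the whole defect of an orbit.
The idea is that, without loss, $N$ does not decrease inner products along the orbit, so $\norm{\sum a_nNz^n}\ge\norm{\sum a_nz^n}$ for all nonnegative weights $a_n$.
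We build weights for which the first sum is close to $\nu$ times the second, with $|\nu|<1$.

\begin{proposition}\label{prop:loss}
There is a polynomially bounded $K_4\ge0$ such that
\[
  W_k^2\le2^{K_4}\sup_{n\ge k}\Lambda_n\qquad\text{for all }k\ge K_3 .
\]
\end{proposition}

\begin{proof}
We renumber the orbit so that $k=0$, and we may assume $W_0>0$. Set
\[
  \beta=\min\Big\{\omega,\frac1{4K_2}\Big\},\qquad\eta=\frac{\beta^3}{4000\,\kappa\ell},\qquad Q=\eta^{-3}.
\]
All the weights below are zero at negative indices, and all the series converge absolutely.

\emph{Step 1: choice of the weights.}
For $n\ge0$, let
\[
  G_n=\sum_{j=0}^{\min(n,\ell)}\psi_j\,\frac{Q^{n-j}}{(n-j)!}.
\]
These numbers are positive, tend to zero, and satisfy $G_{n-1}\ge G_n(n-\ell)/Q$.
Let $n_\star$ maximize $G_nW_n$, let $\Omega>0$ be the maximum, and put $\mu=n_\star/Q$.

If $n_\star>K_2+\ell$, maximality and Lemma~\ref{lem:decay}(i) give
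\[
  \Big(\frac{n_\star-K_2-\ell}Q\Big)^{K_2}\le\frac{G_{n_\star-K_2}}{G_{n_\star}}\le\frac{W_{n_\star}}{W_{n_\star-K_2}}\le\frac12 .
\]
We have $2^{-1/K_2}\le1-1/(2K_2)$ and $Q\ge4K_2(K_2+\ell)$. So, whether or not $n_\star>K_2+\ell$,
\begin{equation}\label{eq:mu}
  0\le\mu\le1-\beta .
\end{equation}
Now define
\[
  b_k=\frac{Q^k}{k!}\,\e^{-\eta|k-n_\star|},\qquad a_n=\sum_{j=0}^\ell\psi_jb_{n-j},\qquad\Sigma=\sum_na_nW_n .
\]
Since $\e^{\eta\ell}\le2$, the weight $a_n$ is within a factor $2$ of $G_n\e^{-\eta|n-n_\star|}$. Therefore
\begin{equation}\label{eq:sigma}
  a_nW_n\le2\Omega\,\e^{-\eta|n-n_\star|},\qquad\Sigma\ge\frac\Omega2\ge\frac{\psi_0W_0}2,\qquad\sum_na_n\le\e^Q .
\end{equation}
For $k\ge0$ we have $b_{k-1}=\mu_kb_k$, where $\mu_k$ is one of the two numbers $\e^{\pm\eta}k/Q$.
If $n-\ell\le k\le n$, then
\[
  |\mu_k-\mu|\le\frac{2|k-n_\star|}Q+2\eta\le\vartheta_n,\qquad\text{where }\vartheta_n=4\eta+2\eta^3|n-n_\star| .
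\]
Using~\eqref{eq:sigma} and $\sum_{j\ge1}j\e^{-\eta j}\le\eta^{-2}$, we obtain
\begin{equation}\label{eq:theta}
  |a_{n-1}-\mu a_n|\le\vartheta_na_n,\qquad\sum_n\vartheta_na_nW_n\le4\eta\Sigma+8\eta\Omega\le20\eta\Sigma .
\end{equation}

\emph{Step 2: an approximate eigenvector.}
Let
\[
  Z=\sum_{n\ge0}a_nz^n,\qquad Y=\sum_{n\ge0}a_nNz^n,\qquad\Delta=\sum_{n\ge0}(a_{n-1}-\mu a_n)z^n .
\]
Summing $z^{n+1}=(1-\alpha)z^n+\alpha Nz^n$ against $a_n$ gives $\mu Z+\Delta=(1-\alpha)Z+\alpha Y$.
That is, $Y=\nu Z+\Delta/\alpha$ with $\nu=(\mu-1+\alpha)/\alpha$.
By~\eqref{eq:mu}, $1-\nu\ge\beta$ and $1+\nu\ge\omega\ge\beta$. Hence
\begin{equation}\label{eq:Y}
  \norm Y\le(1-\beta)\norm Z+2\norm\Delta .
\end{equation}

We now bound $\Delta$.
By~\eqref{eq:duhamel} and~\eqref{eq:theta}, $\norm{\Pi\Delta}\le20\eta\Sigma$.
For the other component, write
\[
  \Delta=\sum_{k\ge0}(\mu_k-\mu)\,b_k\sum_{j=0}^\ell\psi_jz^{k+j}.
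\]
Since $\psi(A)=\Pi$, the recursion gives
\[
  \sum_{j=0}^\ell\psi_jz^{k+j}=\Pi z^k+\alpha\sum_{i=0}^{\ell-1}\varphi_i(A)\,e^{k+i},
  \qquad\varphi_i(t)=\sum_{j>i}\psi_jt^{j-i-1}.
\]
We claim that, for every eigenvalue $\zeta\ne1$ of $A$, every $k\ge0$ and $0\le i<\ell$,
\begin{equation}\label{eq:coef}
  b_k|\varphi_i(\zeta)|\le\frac2\omega\,a_{k+i}.
\end{equation}
Put $n=k+i$, recall that $|\zeta|\ge\omega$, and distinguish two cases.
\begin{itemize}
  \item Suppose that $\e^\eta n/Q\le|\zeta|$.
  Then $\mu_{k'}\le|\zeta|$ for $0\le k'\le n$, so $b_k\le|\zeta|^{i-j}b_{n-j}$ for $j\le i$.
  As $\psi(\zeta)=0$, we have $\varphi_i(\zeta)=-\sum_{j\le i}\psi_j\zeta^{j-i-1}$.
  Thus $b_k|\varphi_i(\zeta)|\le a_n/|\zeta|$.
  \item Suppose that $\e^\eta n/Q>|\zeta|$.
  Then $n>\ell$, and for $n-\ell\le k'\le n$ we have
  \[
    \mu_{k'}\ge\e^{-2\eta}|\zeta|-\ell\eta^3\ge(1-3\eta)|\zeta| .
  \]
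  Since $(1-3\eta)^\ell\ge1/2$, this gives $b_{n-j}\ge\frac12|\zeta|^{j-i}b_k$ for $i<j\le\ell$.
  The definition of $\varphi_i$ then yields $b_k|\varphi_i(\zeta)|\le2a_n/|\zeta|$.
\end{itemize}
This proves~\eqref{eq:coef}.
Because $A$ is normal, the same bound holds for $b_k\norm{(\Id-\Pi)\varphi_i(A)}$.
Each index $n$ arises from at most $\ell$ pairs $(k,i)$, so
\[
  \norm{(\Id-\Pi)\Delta}\le\frac{2\ell}\omega\sum_n\vartheta_na_nw_n\le\frac{40\ell\eta}\omega\,\Sigma .
\]
By the choice of $\eta$, we conclude that
\begin{equation}\label{eq:Delta}
  \norm\Delta\le\frac{60\ell\eta}\omega\,\Sigma\le\frac{\beta^2}{64\kappa}\,\Sigma .
\end{equation}

\emph{Step 3: the vector $Z$ is not small.}
By~\eqref{eq:Lambda} and~\eqref{eq:margin}, $\dotp{e^n}{z^\circ-Mz^n}\ge rw_n$.
By Lemma~\ref{lem:decay}(iii), $\norm{Mz^n}\le r/2$, so $\dotp{e^n}{z^\circ}\ge rw_n/2$.
Summation by parts, together with~\eqref{eq:mu} and~\eqref{eq:theta}, gives
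\[
  \sum_na_nw_n=\sum_n(a_n-a_{n-1})W_n\ge(\beta-20\eta)\Sigma\ge\frac\beta2\,\Sigma .
\]
Since $Y-MZ=\sum_na_ne^n$ and $\norm{z^\circ}\le R$, it follows that
\[
  \norm Y+\norm Z\ge\frac{\dotp{Y-MZ}{z^\circ}}R\ge\frac\beta{4\kappa}\,\Sigma .
\]
With~\eqref{eq:Y} and~\eqref{eq:Delta}, this implies $\norm Z\ge\beta\Sigma/(16\kappa)$.
Then $2\norm\Delta\le\frac\beta2\norm Z$, and so $\norm Y\le(1-\beta/2)\norm Z$. Hence
\begin{equation}\label{eq:lower}
  \norm Z^2-\norm Y^2\ge\frac\beta2\norm Z^2\ge\frac{\beta^3}{512\kappa^2}\,\Sigma^2 .
\end{equation}

\emph{Step 4: comparison with the loss.}
Expanding $\norm{Nz^n-Nz^j}^2\le\norm{z^n-z^j}^2$ gives
\[
  \dotp{z^n}{z^j}-\dotp{Nz^n}{Nz^j}\le\tfrac12(\Lambda_n+\Lambda_j).
\]
We multiply by $a_na_j\ge0$ and sum.
By~\eqref{eq:sigma}, $\norm Z^2-\norm Y^2\le\e^{2Q}\sup_n\Lambda_n$.
Comparing with~\eqref{eq:lower} and using $\Sigma\ge\psi_0W_0/2$, we find
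\[
  W_0^2\le2^{11}\kappa^2\beta^{-3}\psi_0^{-2}\e^{2Q}\,\sup_n\Lambda_n .
\]
As $\psi_0\ge4^{-d}\omega^\ell$, this factor is at most $2^{K_4}$ for a polynomially bounded $K_4$.
\end{proof}

In the other direction, loss can only come from walls that are close to the limit without containing it.

\begin{lemma}\label{lem:wall}
Let $k\ge K_3$ and $n\ge k+K_1$. Then, with the convention $\max\emptyset=0$,
\[
  \Lambda_n\le2\kappa\,w_n\max\{\delta_i:\ i\in[m],\ \delta_i\le6HW_k\}.
\]
\end{lemma}

\begin{proof}
Let $z=z^n$.
By Lemma~\ref{lem:decay}(iii) and Definition~\ref{def:param}(b), there is $z'\in C$ with $\norm{z-z'}\le Hw_n$ and $\Lambda_z(z')=0$.
So the affine function $\Lambda_z$ attains its minimum over $C$ at $z'$.
The optimality conditions of linear programming give
\[
  \Lambda_z=\sum_{i\in I}t_ih_i,\qquad t_i\ge0,\qquad I=\{i:\ h_i(z')=0\}.
\]
Evaluating at $z^\circ$ and using~\eqref{eq:Lambda}, we get $r\sum_{i\in I}t_i\le\Lambda_z(z^\circ)\le2Rw_n$.
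For $i\in I$ we have $h_i(z)\le Hw_n\le HW_k$, so $\delta_i\le6HW_k$ by Lemma~\ref{lem:decay}(ii).
Evaluating at $z^\infty$ gives $\Lambda_n=\sum_{i\in I}t_i\delta_i$, and the result follows.
\end{proof}

\subsection{Consequences for the limit}
\label{sec:consequence}

\begin{theorem}\label{thm:main}
Let $N$ be a folding with $S=\Fix N\ne\emptyset$, let $\rho\in(1,2)$, and let $T=(1-\rho/2)\Id+(\rho/2)N$.
With the parameters of Definition~\ref{def:param}, there is a polynomially bounded integer $K$ such that, for every $z^0\in B(z^\circ,R)$ and every $k\ge K$:
\begin{enumerate}[(i)]
  \item $z^k$ and $z^\infty$ lie in the relative interior of the same face of the central cell $C$;
  \item $z^\infty$ is the orthogonal projection of $z^k$ on $\aff S$, and $\norm{z^k-z^\infty}\le(1-\gamma)^{k-K}R$.
\end{enumerate}
Moreover:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
  \item the set of all $z^0\in E$ with $z^\infty\notin\ri S$ is closed, and each bounded part of it is covered by finitely many hyperplanes. In particular, it has Lebesgue measure zero.
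\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\ge K_3$ be such that $W_{k+K_1}>0$.
Proposition~\ref{prop:loss} at time $k+K_1$ and Lemma~\ref{lem:wall} give
\[
  W_{k+K_1}^2\le2^{K_4+1}\kappa\,W_{k+K_1}\max\{\delta_i:\ \delta_i\le6HW_k\}.
\]
So one of the numbers $\delta_1,\dots,\delta_m$ belongs to the interval
\[
  \mathcal I_k=\big[\,2^{-K_4-1}\kappa^{-1}W_{k+K_1},\ 6HW_k\,\big].
\]
Let $K_5=K_1+K_2\lceil K_4+\log_2(24\kappa H)\rceil$.
By Lemma~\ref{lem:decay}(i), $\mathcal I_{k+K_5}$ lies strictly to the left of $\mathcal I_k$.
Put $K_6=K_3+mK_5+K_1$.
If $W_{K_6}$ were positive, the $m+1$ disjoint intervals $\mathcal I_{K_3+jK_5}$, $0\le j\le m$, would each contain one of $m$ numbers.
Hence $W_{K_6}=0$.
This means that $z^k\in C$ and $z^{k+1}=Az^k$ for all $k\ge K_6$.
Let $K=K_6+K_1$ and $k\ge K$.

(i) By Lemma~\ref{lem:decay}(ii), $h_i(z^k)\ge\delta_i/2$.
By~\eqref{eq:duhamel}, $\Pi z^k=0$, and so Lemma~\ref{lem:filter}(i) gives
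\[
  \psi_0h_i(z^k)\le\sum_{j=0}^\ell\psi_jh_i(z^{k+j})=h_i(\Pi z^k)=\delta_i .
\]
Thus $h_i(z^k)=0$ if and only if $h_i(z^\infty)=0$.

(ii) With our choice of origin, $\Pi$ is the projection on $\aff S$, and $\Pi z^k=0=z^\infty$.
In particular $\norm{z^K}\le\norm{z^K-z^\circ}\le R$.
The rate follows from Definition~\ref{def:param}(a).

(iii) The map $z^0\mapsto z^\infty$ is nonexpansive and $S\setminus\ri S$ is closed, so the exceptional set is closed.
Let $z^0\in B(z^\circ,R)$ be exceptional.
By Proposition~\ref{prop:cell} and (i), $h_i(T^Kz^0)=0$ for some $i$.
On each piece, the linear part of $T$ is $(1-\alpha)\Id+\alpha O$ with $O$ orthogonal, which is invertible because $\alpha>1/2$.
So $T^K$ agrees at each point with one of finitely many invertible affine maps.
Hence $z^0$ lies in a finite union of hyperplanes that does not depend on $z^0$.
This holds for every $R\ge r$.
\end{proof}

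By (ii), the map $z^0\mapsto z^\infty$ is piecewise affine, with finitely many pieces on each bounded set.
Note also that the bound $K$ may be computed from the best centered point $z^\circ\in\ri S$, even if the orbit converges elsewhere.

\section{The solution selected by splitting methods}
\label{sec:splitting}

We first check that the methods of the introduction are averaged foldings.
We then make the parameters of Theorem~\ref{thm:main} explicit for sparse analysis regularization and for linear programming.
We end with counterexamples outside our assumptions and with an illustration.

\subsection{Splitting methods as foldings}

Assume that~\eqref{eq:poly} has a nonempty solution set $X$.
By polyhedral duality~\cite[\S23, \S31]{Rock}, the dual solution set $U$ is nonempty and
\begin{equation}\label{eq:KKT}
  X\times U=\{(x,u):\ -L^*u\in\partial f(x),\ u\in\partial g(Lx)\}.
\end{equation}

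\begin{lemma}\label{lem:reflection}
Let $F$ be a polyhedral function on $\R^d$, let $V$ be a symmetric positive definite matrix, and let $\Gamma$ be a skew-symmetric matrix.
For each $z$, let $\hat z$ be the unique solution of $V(z-\hat z)\in\partial F(\hat z)+\Gamma\hat z$.
Then $z\mapsto2\hat z-z$ is a folding for the norm $\norm z_V^2=\dotp z{Vz}$.
\end{lemma}

\begin{proof}
The point $\hat z$ exists and is unique because $\partial F+\Gamma$ is maximally monotone.
The maps $\partial F$ and $\partial F^*$ take finitely many values, all polyhedra.
So the graph of $\partial F$ is a finite union of products of polyhedra $P\times P'$, where $P'$ is a nonempty value of $\partial F$ and $P=\bigcap_{a\in P'}\partial F^*(a)$.
The images of these products under the linear map $(\hat z,a)\mapsto z=\hat z+V^{-1}(a+\Gamma\hat z)$ are polyhedra that cover $\R^d$.

Take $(\hat z,a)$ and $(\hat z',a')$ in the same product.
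Monotonicity, applied before and after exchanging $a$ and $a'$, gives $\dotp{\hat z-\hat z'}{a-a'}=0$. Therefore
\[
  \norm{z-z'}_V^2-\norm{(2\hat z-z)-(2\hat z'-z')}_V^2=4\dotp{\hat z-\hat z'}{a-a'+\Gamma(\hat z-\hat z')}=0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:splitting}
Let $f$ and $g$ be polyhedral, assume that~\eqref{eq:poly} has a solution, and let $\rho\in(1,2)$.
Consider either~\eqref{eq:DR} with $L=\Id$ and $\tau>0$, or~\eqref{eq:CP} with $\sigma\tau\norm L^2<1$.
Then Theorem~\ref{thm:main} applies to the iteration.
In particular, for every starting point outside a closed set of Lebesgue measure zero, $(x^k,u^k)$ converges to a point of $\ri X\times\ri U$.
\end{theorem}

\begin{proof}
Iteration~\eqref{eq:DR} is $z^{k+1}=Tz^k$ with $N=R_{\tau f}R_{\tau g}$.
Both factors are foldings, by Lemma~\ref{lem:reflection} with $V=\Id$ and $\Gamma=0$.
By~\eqref{eq:KKT}, $S=X+\tau U$, and so $\ri S=\ri X+\tau\ri U$.
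If $z^\infty=x+\tau u$ with $(x,u)\in\ri X\times\ri U$, then $\prox_{\tau g}(z^\infty)=x$.
Hence $(x^k,u^k)\to(x,u)$.

For~\eqref{eq:CP} we use its proximal point form~\cite{HY}. Let $z=(x,u)$ and
\[
  F(z)=f(x)+g^*(u),\qquad
  V=\begin{pmatrix}\Id/\tau&-L^*\\-L&\Id/\sigma\end{pmatrix},\qquad
  \Gamma=\begin{pmatrix}0&L^*\\-L&0\end{pmatrix}.
\]
The step size condition makes $V$ positive definite.
The point $\hat z$ of Lemma~\ref{lem:reflection} is then the pair $(\hat x,\hat u)$ of~\eqref{eq:CP}.
So the iteration is $z^{k+1}=Tz^k$ with $Nz=2\hat z-z$, and $S=X\times U$ by~\eqref{eq:KKT}.
\end{proof}

\subsection{Consequences for sparse analysis regularization}

Let $X$ be the solution set of~\eqref{eq:noiseless} and $\bar s$ its maximal sign.
Let $\bar I=\supp(\bar s)$ and $\bar J=[p]\setminus\bar I$.
For the pair $(f,g)$ underlying~\eqref{eq:ADMM}, the primal solution set is $D^*X$, and the dual solution set is the set of certificates
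\[
  U=\{u\in[-1,1]^p:\ u_{\bar I}=\bar s_{\bar I},\ Du\in\Ima\Phi^*\}.
\]
Choose any $x^\circ\in\ri X$ and $u^\circ\in\ri U$, and set
\[
  z^\circ=D^*x^\circ+\tau u^\circ,\qquad
  r=\min\Big\{\tau,\ \min_{i\in\bar I}|(D^*x^\circ)_i|,\ \tau\min_{j\in\bar J}(1-|u^\circ_j|)\Big\}.
\]
Let $\theta$ be the smallest non-zero principal angle between $D^*(\Ker\Phi)$ and the coordinate subspace $\R^{\bar I}$, with $\theta=\pi/2$ if there is none.

\begin{theorem}\label{thm:analysis}
Let $\Phi$ and $D$ be arbitrary, $y\in\Ima\Phi$, $\tau>0$ and $\rho\in(1,2)$.
Then $r>0$, and for every $R\ge r$ there is an integer $K$, bounded by a universal polynomial in
\[
  p,\qquad R/r,\qquad1/\theta,\qquad1/(\rho-1),\qquad1/(2-\rho),
\]
for which the iteration~\eqref{eq:ADMM} has the following properties.
\begin{enumerate}[(i)]
  \item For every $z^0\in B(z^\circ,R)$, the sequence $x^k$ converges to some $x^\infty\in X$, and $\sign(v^k)=\sign(D^*x^\infty)$ for all $k\ge K$.
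  \item For almost every $z^0\in B(z^\circ,R)$, this sign is $\bar s$, and $x^\infty$ is a maximal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $R_{\tau f}$ is an affine isometry, and $R_{\tau g}$ acts on each coordinate by
\[
  t\mapsto\begin{cases}t+2\tau&\text{if }t\le-\tau,\\-t&\text{if }|t|\le\tau,\\t-2\tau&\text{if }t\ge\tau.\end{cases}
\]
Since $z^\circ\in\ri S$, Lemma~\ref{lem:GT} shows that no coordinate of $z^\circ$ equals $\pm\tau$.
Hence $r>0$.
The central cell is
\[
  C=\{z:\ \bar s_iz_i\ge\tau\text{ for }i\in\bar I,\ |z_j|\le\tau\text{ for }j\in\bar J\}.
\]
It contains $B(z^\circ,r)$, and we have $d=p$ and $m\le2p$.

Suppose that $\norm{e(z)}<4\tau$.
Then $\bar s_iz_i>-\tau$ for all $i\in\bar I$.
So $z$ and its projection $z'$ on $C$ lie in a common piece, and $\norm{e(z)}=2\norm{z-z'}$.
Since $r\le\tau$, Definition~\ref{def:param}(b) holds with $H=R/r$.

The linear part of $M$ is the product of the reflections across $D^*(\Ker\Phi)$ and $\R^{\bar I}$.
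Its eigenvalues other than $\pm1$ are $\e^{\pm2\ii\theta'}$, where $\theta'$ ranges over the principal angles in $(0,\pi/2)$. Moreover,
\begin{equation}\label{eq:modulus}
  |1-\alpha+\alpha\e^{2\ii\theta'}|^2=1-\rho(2-\rho)\sin^2\theta' ,
\end{equation}
and the eigenvalue $-1$ corresponds to $\theta'=\pi/2$.
We can therefore take $\gamma=\frac12\rho(2-\rho)\sin^2\theta$.

The convergence of $z^k$ implies that of $v^k$ and $x^k$, with $D^*x^\infty=v^\infty\in D^*X$ and $\Phi x^\infty=y$.
So $x^\infty\in X$.
Finally, the sign of $\prox_{\tau\norm{\cdot}_1}(z)$ is constant on the relative interior of each face of $C$, and equals $\bar s$ on $\inte C$.
Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:noisy}
Let $\hat x$ be any solution of~\eqref{eq:noisy}.
Run~\eqref{eq:ADMM} with $y$ replaced by $\Phi\hat x$ and with $\rho\in(1,2)$.
For almost every $z^0$, the limit $x^\infty$ is a maximal solution of~\eqref{eq:noisy}, and its sign is identified within the time given by Theorem~\ref{thm:analysis}.
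\end{corollary}

\begin{proof}
All solutions of~\eqref{eq:noisy} have the same image under $\Phi$, by~\eqref{eq:DV}.
They are therefore exactly the minimizers of $\norm{D^*x}_1$ subject to $\Phi x=\Phi\hat x$.
\end{proof}

Together with~\eqref{eq:DV}, one such run gives a linear description of the whole solution set.

\subsection{Consequences for linear programming}

Consider the program
\begin{equation}\label{eq:LP}
  \min_{x\in\R^n}\ \dotp cx\quad\text{subject to}\quad Lx=b,\ x\ge0,
\end{equation}
with $L\in\R^{q\times n}$.
It is the instance of~\eqref{eq:poly} in which $f$ is $\dotp c\cdot$ restricted to the nonnegative orthant and $g$ is the indicator of $\{b\}$.
Assume that it has a solution.
Let $\mathcal B$ be the union of the supports of all solutions, so that $\mathcal B$ and its complement form the optimal partition.
Choose any $z^\circ=(x^\circ,u^\circ)\in\ri X\times\ri U$, and set
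\[
  r=\tau^{-1/2}\min_{i\in[n]}\big(x^\circ_i+\tau(c+L^*u^\circ)_i\big).
\]
Let $\varsigma$ be the smallest non-zero singular value of $\sqrt{\sigma\tau}\,L_{\mathcal B}$, where $L_{\mathcal B}$ consists of the columns indexed by $\mathcal B$.
We put $\varsigma=1$ if there is no such value.

\begin{theorem}\label{thm:lp}
Apply~\eqref{eq:CP} to a solvable program~\eqref{eq:LP}, with $\sigma\tau\norm L^2<1$ and $\rho\in(1,2)$.
Then $r>0$, and for every $R\ge r$ there is an integer $K$, bounded by a universal polynomial in $n+q$, $R/r$, $1/\varsigma$, $1/(\rho-1)$ and $1/(2-\rho)$, with the following properties.
\begin{enumerate}[(i)]
  \item If $\norm{(x^0,u^0)-z^\circ}_V\le R$, then $\supp(\hat x^k)=\supp(x^\infty)$ for all $k\ge K$.
  \item For almost every such starting point, this support is $\mathcal B$ and the limit is strictly complementary: every entry of $x^\infty+c+L^*u^\infty$ is positive.
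\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi=x-\tau(c+L^*u)$, so that $\hat x=\max(\xi,0)$. Since
\[
  \norm z_V^2=\frac1\tau\norm{x-\tau L^*u}^2+\frac1\sigma\norm u^2-\tau\norm{L^*u}^2,
\]
the functions $\xi_i/\sqrt\tau$ are part of a system of orthonormal affine coordinates, whose other members depend only on $u$.
We have $2\hat x-x=|\xi|-\tau(c+L^*u)$, so $Nz$ is an affine function of $(|\xi|,u)$.
This affine function is an isometry, because it agrees with the folding $N$ on $\{\xi\ge0\}$.

By Lemma~\ref{lem:GT}, no $\xi_i$ vanishes at $z^\circ$.
By complementary slackness, $|\xi_i|=x_i+\tau(c+L^*u)_i$ on $X\times U$, and so $r>0$.
The central cell is
\[
  C=\{z:\ \xi_i\ge0\text{ for }i\in\mathcal B,\ \xi_i\le0\text{ for }i\notin\mathcal B\}.
\]
It has $m=n$ walls and contains the ball of center $z^\circ$ and radius $r$ for $\norm{\cdot}_V$.
Every $z$ lies in a common piece with its projection on $C$, and $\norm{e(z)}_V$ is twice their distance.
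So we can take $H=1$.

The linear part of $M$ is block triangular.
Its diagonal block on the coordinates $x_i$, $i\notin\mathcal B$, is $-\Id$.
In singular bases of $L_{\mathcal B}$, the other diagonal block splits into identities and the maps
\[
  (x,u)\mapsto\big(x-2\tau tu,\ u+2\sigma t(x-2\tau tu)\big),
\]
one for each singular value $t>0$.
Such a map has determinant $1$ and trace $2-4\sigma\tau t^2$.
Its eigenvalues are thus $\e^{\pm2\ii\theta'}$ with $\sin^2\theta'=\sigma\tau t^2$.
By~\eqref{eq:modulus}, we can take $\gamma=\frac12\rho(2-\rho)\varsigma^2$.
Theorem~\ref{thm:main} gives both claims.
\end{proof}

\subsection{Discussion of the assumptions}
\label{sec:discussion}

\paragraph{Over-relaxation}
Iteration~\eqref{eq:toy} is~\eqref{eq:DR} for $f=0$ and $g$ the indicator of $[0,+\infty)$.
So Theorem~\ref{thm:splitting} is false for every $\rho\in(0,1]$.
The exceptional set cannot be removed either, since a starting point in $S\setminus\ri S$ does not move.

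\paragraph{Polyhedrality}
The second run in Corollary~\ref{cor:noisy} cannot be avoided by applying~\eqref{eq:DR} directly to~\eqref{eq:noisy}.
Take the example $\Phi=(1\ \ 1)$, $D=\Id$, $y=2$, $\lambda=1$ of~\cite{DV}, for which $X$ is the segment from $(1,0)$ to $(0,1)$.
Let $f$ be the quadratic term, $g=\norm{\cdot}_1$ and $\tau=1/2$.
Write $z=(3/2+a,\,1/2+b)$, so that $a=b=0$ is a fixed point.
If $a^2+b^2<1$ and $b\le0$, one step of~\eqref{eq:DR} reads
\[
  a^++b^+=\Big(1-\frac\rho2\Big)(a+b),\qquad b^+=\Big(1-\frac\rho2\Big)b-\frac\rho4(a+b).
\]
For every $\rho\in(0,2)$, the open set $\{a^2+b^2<1,\ b<0,\ a+b>0\}$ is therefore invariant.
On this set $(a,b)\to0$, and $x^k$ converges to the extreme point $(1,0)$.

\subsection{Illustration for 1D Total Variation}

Let $D^*$ be the forward difference operator on $n$ points, and let $\Phi$ sample the signal at positions $1=i_1<\dots<i_q=n$.
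By the triangle inequality, the solutions of~\eqref{eq:noiseless} are the interpolants that are monotone between consecutive samples.
The extreme solutions are staircases, with at most one jump in each gap.
The maximal solutions are strictly monotone in each gap whose end values differ.

By Theorem~\ref{thm:analysis}, over-relaxed ADMM with a Gaussian starting point almost surely returns an interpolant of the second kind.
More generally, for problem~\eqref{eq:noiseless} with the total variation on a graph and any $\Phi$, the output is almost surely flat across an edge only if every solution is flat across that edge.

\section{Conclusion}

On polyhedral problems, over-relaxed splitting methods share a basic property of interior point methods: from almost every starting point, they converge to the relative interior of the solution set.
Strict complementarity of the limit, usually an assumption in the local theory, is here a generic consequence of the dynamics.
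The identification time is controlled by any well centered solution, whichever solution is selected.

Several questions remain.
We have not optimized the degree of the polynomial in Theorem~\ref{thm:main}, and we do not claim that the limit is far from the boundary, which matters in floating point arithmetic.
Our time bound degenerates as $\rho\to1$, and it does not cover restarts, anchoring or adaptive steps.
Finally, we do not know whether a standard first-order method can reach a maximal solution of~\eqref{eq:noisy} in a single run.

\end{document}
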